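# Blind Approximation of Nonconvex Solids from Their Outlines

Claude

*Autonomous unpublished manuscript*

*Abstract*—**An unknown solid in $\mathbb R^d$, $d\ge2$, is examined by probings, each of which reveals its outline in a chosen direction: all tangent lines in that direction, hidden ones included, but not their points of contact. The solid may have any topology and any number of components. It is assumed to lie in a known ball and to have inner and outer tangent balls of a known radius $\tau>0$, which may be arbitrarily small. Measurements are exact, and only probings are counted. We give a randomized adaptive strategy which, after an expected $O(n)$ probings, certifies an approximation with volume error $O((A/n)^{d/(d-1)})$, where $A$ is the surface area. The certified Hausdorff error follows an explicit law in $\tau$, from $O((A/n^d)^{1/(d-1)})$ for thick solids to $O((A/n^2)^{1/(d-1)})$ for arbitrarily thin ones. In the plane this is the rate known for convex sets. If the ball is large enough and $\tau$ is at most a small multiple of $A^{1/(d-1)}$, these bounds are optimal in the worst case up to a factor $O(\log n)$, and up to a constant in the plane, even against strategies that know the solid in advance.**

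## I. Introduction

How many measurements are needed before the shape of an object is guaranteed to be known to a given precision? Geometric probing first treated the exact reconstruction of polygons and polytopes [1], [7], [9], [15]. Lindenbaum and Bruckstein [16] argued that real objects call instead for *certified approximation*. They showed that $O(\sqrt{L/\varepsilon}\log(L/\varepsilon))$ adaptively chosen tangent lines certify a planar convex set of perimeter $L$ to Hausdorff precision $\varepsilon$. The logarithm can be removed: see Rote [21] for probes that reveal the point of contact, and Richardson [19] for probes that do not.

The discussion in [16] points out that real objects are seldom convex. It suggests that a sensor reporting tangents in a chosen direction might handle boundaries with finitely many inflections, and it asks about higher dimensions and other metrics. We treat these three extensions together.

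Our sensor reports every tangent line parallel to a chosen direction. In the plane it is a sensor of the kind suggested in [16]. In space it gives the apparent contour of a transparent object (cf. [13]), which is where the edges of a radiograph lie [17]. For a convex body it gives the ordinary silhouette. Hidden tangents have to be included, since shadows do not reveal cavities [14].

We find the precision that $n$ such probings can certify, up to a logarithmic factor. It depends on the surface area $A$ and, for the Hausdorff metric, on a known thickness $\tau$, the radius of a ball that rolls freely on both sides of the boundary. The numbers of inflections, holes and components play no role. In the plane the Hausdorff error is of order $L/n^2$, so convexity gives no advantage. In three dimensions the volume error is of order $(A/n)^{3/2}$, and the Hausdorff error has three regimes:

| Thickness | Hausdorff error |
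|---|---|
| $\tau\ge \sqrt A\,n^{-3/2}$ | $\sqrt A\,n^{-3/2}$ |
| $\sqrt A\,n^{-2}\le\tau\le\sqrt A\,n^{-3/2}$ | $A/(\tau n^3)$ |
| $\tau\le\sqrt A\,n^{-2}$ | $\sqrt A\,n^{-1}$ |

One randomized strategy attains all these bounds from exact measurements. The matching lower bounds assume that the ball containing the solid has radius at least $\sqrt A$ and that $\tau$ is at most a small multiple of $\sqrt A$.

Several earlier works are related. Giblin and Weiss [12] and Cipolla and Blake [6] recover a surface from a continuous family of outlines. We use their idea that a small change of viewpoint reveals depth. Richardson [18], [20] studies the recovery of plane curves from their intersection counts with lines. Boissonnat, Guibas and Oudot [4] approximate smooth nonconvex surfaces with probes that return boundary points. We know of no earlier sharp bound on the number of outlines needed for nonconvex solids.

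There are two main difficulties. Tangent lines carry no labels, and any number of them may crowd together. Moreover, even the points of contact do not tell how the surface joins them. We overcome the first with a bounded expected number of auxiliary probings per direction. For the second, we show that, in the limit of very close auxiliary probings, the difference between two solids with the same outlines splits into pieces, each bounded by nearly parallel sheets.

Section II introduces the solids, and Section III states the problem. Section IV proves the lower bound. Sections V and VI describe the strategy, and Sections VII and VIII analyze it. Section IX lists open problems.

## II. Regular Solids and Their Rims

The dimension $d\ge2$ is fixed, and $e_1,\dots,e_d$ is the standard basis. The positive constants $c$, $C$, and those implied by $O(\cdot)$, depend only on $d$. We write $\mathcal H^k$ for $k$-dimensional Hausdorff measure. Area means $\mathcal H^{d-1}$, and $\mathcal H_M$ is area restricted to $M$.

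*Definition:* A nonempty compact set $S$ is *$\tau$-regular* if each boundary point lies on two closed balls of radius $\tau$, one contained in $S$ and the other with interior disjoint from $S$. The class of $\tau$-regular subsets of the unit ball is $\mathcal S_\tau$.

We write $M=\partial S$, and $\nu$ for the outer unit normal. For a second solid $S'$ we write $M'$ and $\nu'$. The following facts are standard [10], [22].

The boundary $M$ is a $C^{1,1}$ hypersurface, covered by graphs over discs of radius $c\tau$ whose gradients are $(C/\tau)$-Lipschitz. Its area lies between $c\tau^{d-1}$ and $C/\tau$. Every sequence in $\mathcal S_\tau$ has a subsequence converging to a member of $\mathcal S_\tau$, with $C^1$ convergence of the boundaries. Finally, the two balls give $|(y-x)\cdot\nu(x)|\le|y-x|^2/(2\tau)$ for $x,y\in M$. Hence, for a unit vector $u$,

$$x,\ x+tu\in M,\quad t\ne0\quad\Longrightarrow\quad |t|\ge2\tau\,|\nu(x)\cdot u|. \tag{1}$$

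We use two facts about functions of bounded variation [2]. A compactly supported vector measure which is locally a gradient is the gradient $Dg$ of a compactly supported integrable function $g$. Such a function satisfies the Gagliardo–Nirenberg inequality

$$\int|g|^{d/(d-1)}\le\prod_{l=1}^d\|\partial_lg\|^{1/(d-1)}, \tag{2}$$

where $\|\cdot\|$ is total variation. Statements about measurable functions are understood almost everywhere.

*Definition:* The *rim* of $M$ in a direction $v\neq0$ is $R_v=\{x\in M:\nu(x)\cdot v=0\}$. A finite family of directions is *generic* for $M$ if, for any two of its members $v,\tilde v$:

(a) $\mathcal H^{d-2}(R_v)<\infty$;

(b) at $\mathcal H^{d-2}$-almost every point of $R_v$, the normal is differentiable and $(D\nu\,v)\cdot v\ne0$;

(c) $\mathcal H^{d-2}(R_v\cap R_{\tilde v})=0$.

*Lemma 1:* Almost every finite family of directions is generic for $M$.

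*Proof:* The unit tangent bundle of $M$ is a compact Lipschitz manifold of dimension $2d-3$. The fibres of its projection $\pi(x,v)=v$ to the sphere are the rims. The coarea formula [11, 3.2.22] gives (a).

The points where $\nu$ is not differentiable have area zero. Where the symmetric map $D\nu$ is nonzero, its quadratic form vanishes on a null set of unit tangent vectors. Where $D\nu=0$, differentiating $\nu\cdot v=0$ shows that the image of $D\pi$ is orthogonal to $\nu$, so the Jacobian of $\pi$ vanishes. Thus the Jacobian integrates to zero over the pairs violating (b), and the coarea formula gives (b).

For (c), fix $v$ satisfying (a). Each point of $R_v$ belongs to $R_{\tilde v}$ for only a null set of $\tilde v$. Apply Fubini's theorem. ∎

## III. A Formal Statement of the Problem

The unknown solid $S$ belongs to $\mathcal S_\tau$, and $\tau$ is known. The unit ball is only a normalization, since our bounds respect scaling.

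A *probing* in direction $v$ returns the *outline*, the set of lines parallel to $v$ that meet $R_v$. It reveals neither where nor how often a line touches $M$, nor on which side the solid lies. Computation between probings is unrestricted.

A member of $\mathcal S_\tau$ is *consistent* if it has the outlines observed so far. An approximation is *certified* to a given precision if every consistent solid lies within that precision of it. We measure precision by $\operatorname{vol}(S\triangle S')$ and by

$$\Delta(S,S')=\max\{\delta^H(S,S'),\ \delta^H(M,M')\},$$

where $\delta^H$ is Hausdorff distance. For area $A$ and a budget of $n$ probings, put

$$V=\Big(\frac An\Big)^{\frac d{d-1}},\qquad
E=\max\left\{\Big(\frac A{n^d}\Big)^{\frac1{d-1}},\ \min\Big\{\frac A{n^d\tau^{d-2}},\ \Big(\frac A{n^2}\Big)^{\frac1{d-1}}\Big\}\right\}. \tag{3}$$

## IV. A Lower Bound on the Error That $n$ Probings Can Certify

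If two solids are consistent, no approximation can be certified to less than half their distance. We build such pairs from features that are visible only in a thin band of directions. The bands are placed at random, as in work on tube occupancy [5], [8].

*Lemma 2:* Let $k$ be a large integer. Put $N=k$ if $d=2$, and $N=\lceil k\log k\rceil$ otherwise. There are unit vectors $u_1,\dots,u_N$, at mutual distances at least $cN^{-1/(d-1)}$, such that every unit vector $v$ satisfies $|u_j\cdot v|\le1/k$ for at most $CN/k$ indices $j$.

*Proof:* For $d=2$ take equally spaced vectors. Otherwise draw $2N$ independent uniform vectors. For fixed $v$, the band $|u\cdot v|\le2/k$ has probability $O(1/k)$. By Chernoff's bound it contains at most $C\log k$ of the vectors, except with probability $k^{-d}$. Take a union bound over a $(1/k)$-net of $O(k^{d-1})$ directions.

For small $c$, the expected number of pairs closer than $cN^{-1/(d-1)}$ is at most $N/2$. So some outcome satisfies the band condition and has at most $N$ close pairs. Delete one vector from each close pair and keep $N$ of the rest. ∎

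Let $\Lambda=1$ if $d=2$, and $\Lambda=\log(2n)$ otherwise.

*Theorem 1:* Let $n\ge1$, $A\le1$ and $\tau\le cA^{1/(d-1)}$. There is $S\in\mathcal S_\tau$ of area at most $A$ with the following property. For any $n$ directions, some $S'\in\mathcal S_\tau$ of area at most $A$ has the same outlines in these directions and satisfies

$$\delta^H(S,S')\ge cE/\Lambda.$$

The same statement holds, possibly for another $S$, with the conclusion $\operatorname{vol}(S\triangle S')\ge cV/\Lambda$.

*Proof:* By scaling, assume $A=1$. Apply Lemma 2 with $k$ a large constant multiple of $n$, so that $N=O(n\Lambda)$. For any $n$ unit directions, at least half of the $u_j$ are *missed*, meaning that $|u_j\cdot v|>1/k$ for each of these directions $v$.

*First construction.* From a ball of small constant radius remove $N$ disjoint caps, with axes $u_j$ and base radius $r=cN^{-1/(d-1)}$. Call the result $K$. Put $h=c'r/k$, where $c'\le1$ is small enough that $h$ is less than the height of a cap. Let $K'$ be the convex hull of $K$ and the points at height $h$ above the centres of the missed facets.

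The point over facet $j$ increases the support function in a direction $u$ only if the angle between $u$ and $u_j$ has tangent less than $h/r\le 1/k$. No such $u$ is orthogonal to a probing direction. Hence $K$ and $K'$ have the same shadows. Their $\tau$-neighbourhoods $S$ and $S'$ therefore have the same outlines. Both belong to $\mathcal S_\tau$ and have area at most 1.

We have $\delta^H(S,S')\ge h$. The added cones lie in disjoint caps, so Steiner's formula gives

$$\operatorname{vol}(S'\setminus S)\ge\operatorname{vol}(K'\setminus K)\ge cNr^{d-1}h\ge ch.$$

Since $h\ge c(\Lambda n^d)^{-1/(d-1)}$, this proves the volume bound and accounts for the first term of $E$.

*Second construction.* Take $t\ge\tau$ and an integer $1\le p\le n$, and put $r=20kt$. Fix a smooth function $0\le\chi\le1$, with $|\chi'|\le2$, which equals 1 on $[0,3/2]$ and 0 on $[5/2,\infty)$. With $y\in\mathbb R^{d-1}$ as horizontal coordinate, consider these plates:

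- the disc $|y|\le3r$, at height 0;
- for $l=1,\dots,p$, the annulus $r\le|y|\le3r$, at height $10lt-5t\chi(|y|/r)$.

The plates have slopes at most $1/(2k)$ and curvatures $O(t/r^2)$, and they are more than $4t$ apart. Their $t$-neighbourhood, which we call a *stack*, is thus $t$-regular and has area $O(pr^{d-1})$.

Reflect the stack in the hyperplane at height $5pt$. In both versions the outer edges are at heights $0,10t,\dots,10pt$, the inner edges are at heights $5t,15t,\dots,10pt-5t$, and the plates are horizontal near their edges. So the rounded edges coincide. At every other boundary point the normal is within angle $1/(2k)$ of the axis. The two versions therefore have the same rim in any direction that misses the axis. But the full disc has moved from the bottom to the top, and its former centre is at distance at least $\min(r,10pt)-t\ge9pt$ from the reflected stack.

Let $S$ consist of $N$ stacks with axes $u_j$, centred on a grid of spacing $Cr$ in a hyperplane. Obtain $S'$ by reflecting one missed stack. Both solids have area at most 1 and fit in the unit ball, provided that

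$$pt^{d-1}\le a:=c/(\Lambda n^d).$$

Choose $t=\max\{\tau,(a/n)^{1/(d-1)}\}$ and $p=\lfloor a/t^{d-1}\rfloor\le n$. If $p\ge1$, then

$$\delta^H(S,S')\ge\frac a{t^{d-2}}=\min\Big\{\frac a{\tau^{d-2}},\ (an^{d-2})^{\frac1{d-1}}\Big\},$$

which accounts for the second term of $E$. If $p=0$, then $\tau^{d-1}>a$. In that case $a/\tau^{d-2}\le a^{1/(d-1)}\le Ch$, and the first construction suffices. ∎

The solid $S$ is fixed before the directions are chosen, so knowing it does not help.

If instead the $n$ directions are fixed first, some unit vector $u$ has $|u\cdot v|>c/n$ for all of them. The first construction, with one facet of constant radius, then gives errors $c/n$ in both metrics when $A=1$. Thus fixed directions cannot attain the rate $n^{-d/(d-1)}$.

## V. Probing in Bundles of Nearby Directions

The strategy works with *nominal directions* $v_0=e_i+me_j$, where $i\ne j$ and $|m|\le2$. Each is replaced by a small bundle of actual probings.

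Fix small numbers $\rho,\beta>0$. Let $J$ be the cube of vectors obtained from $v_0$ by changing each coordinate other than the $i$th by at most $\rho$. In this section $w$ ranges over the $d-1$ basis vectors other than $e_i$.

Given $v\in J$ and $w$, write

$$x=pv+qw+z,\qquad z\perp e_i,w.$$

These coordinates preserve volume, and $|p|\le1$ in the unit ball. A plane of constant $z$ is a *slice*. Sets of slices are measured by Lebesgue measure in $z$; for $d=2$ there is one slice, of measure 1. In a slice, a line parallel to $v+\lambda w$ has *slope* $\lambda$, and its *intercept* is its value of $q$ at $p=0$.

The *gap* $\gamma(v)$ is the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ with the following property: for each $w$, the slices containing two tangent lines parallel to $v$ with intercepts less than $\gamma$ apart have measure at most $\beta$. If there is no such number, the gap is 0.

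The gap can be read from a single outline. It is positive for almost every $v$, because a rim of finite $\mathcal H^{d-2}$-measure meets almost every slice in a finite set.

**The Bundle Procedure**

1. Probe in $8d$ independent uniform directions of $J$. Let $\gamma$ be their least gap, and put $\eta=\min\{\gamma/10,\ \beta,\ \rho/(8d)\}$.
2. Draw a new uniform $v\in J$. Probe in direction $v$ and in all directions $v\pm\eta w$.
3. If these $2d-1$ outlines all have gap at least $\gamma$, *accept* $v$. Otherwise start again.

What an accepted direction certifies is expressed by the vector measures

$$Z_v=\operatorname{sign}(\nu\cdot v)\,\nu\,\mathcal H_M,\qquad Z'_v=\operatorname{sign}(\nu'\cdot v)\,\nu'\,\mathcal H_{M'}.$$

*Lemma 3:* The procedure uses $O(1)$ probings in expectation, and the accepted direction has at most twice the uniform density on $J$. For every consistent $S'$, every $w$, and every smooth $\varphi$ with bounded gradient,

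$$\Big|\int(\partial_w\varphi\;v-\partial_v\varphi\;w)\cdot d(Z_v-Z'_v)\Big|
\le\frac{C\sqrt\beta}\tau\|\nabla\varphi\|_\infty+2\|\partial_v\varphi\|_\infty\,\mathcal H_M\{|\nu\cdot v|\le\beta\}. \tag{4}$$

*Proof:* Let $F\subset J$ be the set of directions with gap less than $\gamma$. Its expected relative measure is at most $1/(8d+1)$, since this bounds the probability that the last of $8d+1$ independent samples is strictly the smallest. Given step 1, each direction of step 2 is a fixed translate of $v$. The probability that one of them leaves $J$ is at most $1/8$. A trial thus fails with probability at most

$$\frac{2d-1}{8d+1}+\frac18<\frac12 .$$

This proves the first two assertions.

Fix $w$. Call a slice *good* if it is transversal to $M$ and $M'$ and, for each slope $0,\pm\eta$, its tangent lines of that slope have intercepts at least $\gamma$ apart. Almost every slice is transversal, since a $C^{1,1}$ map from dimension $d-1$ to dimension $d-2$ has a null set of critical values [3]. So the slices that are not good have measure at most $3\beta$.

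*The structure of a good slice.* The section of $M$ is a finite union of disjoint simple closed $C^1$ curves. Take a point of slope 0, with tangent line $\ell_0:q=q_0$. Follow its curve in both directions until the slope first reaches absolute value $\eta$. This gives an arc which is a graph over $p$.

Every tangent to this arc has intercept within $3\eta$ of $q_0$. Since $6\eta<\gamma$, the slice has at most one tangent line of each slope $0,\pm\eta$ in this range. The ends of the arc cannot have equal slopes. They would then lie on one line of slope $\pm\eta$, whereas the slope between them is smaller in absolute value. So the ends lie on lines $\ell_+$ and $\ell_-$ of slopes $\eta$ and $-\eta$. Let these meet $\ell_0$ at $p=p_+$ and $p=p_-$. Both numbers are determined by $\ell_0$ and the outlines.

All points of slope 0 on the arc lie on $\ell_0$. By Rolle's theorem they form a segment, possibly a single point, which we call a *turn*. If the left end has slope $-\eta$, the turn is a minimum of $q$. In that case the slope bound shows that $p_-<p_+$, that the turn lies strictly between these values, and that the arc extends over $[p_-,p_+]$. Otherwise the turn is a maximum, and the same holds with $p_+<p_-$.

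The line $\ell_0$ carries only one turn. Indeed, two such arcs would lie on the same side of $\ell_0$ over the same interval and would both touch it there, so they would meet.

All this applies equally to $M'$. Hence the turns of the two sections correspond one to one. Corresponding turns have the same type and lie on the same segment between $p_-$ and $p_+$.

*The estimate.* The flux form of the field in (4) is $d\varphi\wedge dz$, and that of the constant field $v$ is $dq\wedge dz$. By the coarea formula, a slice therefore contributes to the integral against $Z_v$ the sum of $\varphi(\text{top})-\varphi(\text{bottom})$ over the arcs between consecutive turns. On a good slice, the contributions of $M$ and $M'$ differ by at most

$$2\|\partial_v\varphi\|_\infty\sum_{\ell_0}|p_+-p_-|.$$

The intervals in this sum are covered by nonoverlapping arcs of $M$ on which $|\nu\cdot v|\le\eta\le\beta$. Integration in $z$ gives the last term of (4).

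For the remaining slices it suffices to bound the integral of $|\nu\cdot u|$ over the part of $M$ that they contain, for $u=v/|v|$ and $u=w$. Points with $|\nu\cdot u|\le\sqrt\beta$ contribute $O(\sqrt\beta/\tau)$. The integral over the other points counts them along lines parallel to $u$. By (1), each line contains at most $1+1/(\tau\sqrt\beta)$ of them, and the lines concerned have measure $O(\beta)$. The total is $O(\sqrt\beta/\tau)$, and the same holds for $M'$. ∎

## VI. The Probing Strategy

As in [16], probing begins uniformly and then concentrates where more information is needed. Here the second stage favours directions that are nearly tangent to a large part of the surface.

We may assume $n\ge5$. Put $\theta=1/n$ and $\rho=c_0\theta^2$, with $c_0$ a small constant. The tolerance $\beta=\beta(d,\tau,n)$ and the constant $C_3$ below are fixed in Section VIII.

For each axis $j$ choose an axis $i(j)\ne j$. Define a measure on slopes by

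$$\mu_j(I)=\int_{\{\nu_j\ne0,\ -\nu_{i(j)}/\nu_j\in I\}}|\nu_j|\,d\mathcal H_M .$$

Its total mass is at most $A$.

**The Probing Strategy**

*Stage 1.* Run the bundle procedure at every $e_i+me_j$ with $i\ne j$ and $m\in\theta\mathbb Z\cap[-2,2]$. Choose a consistent solid $\hat S$, and let $\hat A$ and $\hat\mu_j$ be its area and slope measures.

*Stage 2.* For every $j$ and every $m\in\theta\mathbb Z\cap[-1,1]$, put

$$N_{j,m}=\max\Big\{1,\ \big\lceil n\,\hat\mu_j([m-5\theta,m+5\theta])/\hat A\big\rceil\Big\}.$$

Run the bundle procedure at those of the directions

$$e_{i(j)}+(m+l\theta/N_{j,m})\,e_j,\qquad l\in\mathbb Z,\quad |l|\le3N_{j,m},$$

which have not been treated yet.

*Stage 3.* Evaluate $E$ and $V$ at $\hat A$. If every two consistent solids are within $C_3E$ in the metric $\Delta$ and within $C_3V$ in volume, output a consistent solid. Otherwise start afresh.

Note that $N_{j,m}\le n$ and $\sum_{j,m}N_{j,m}=O(n)$. One pass therefore uses $O(n)$ probings in expectation.

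*Lemma 4:* If $\beta$ is small enough in terms of $d,\tau,n$, then $cA\le\hat A\le CA$, and

$$\mu_j\big((m-4\theta,m+4\theta)\big)\le C_1\,\theta A\,N_{j,m}\quad\text{for all }j,m. \tag{5}$$

*Proof:* Let $B(v)=\int|\nu\cdot v|\,d\mathcal H_M$, and define $\hat B$ likewise. Taking $\varphi=q$ in (4) gives $|B(v)-\hat B(v)|\le C\sqrt\beta/\tau$ at each accepted direction. The two functions are Lipschitz with constants $A$ and $\hat A$, and $A\ge c\tau^{d-1}$. So for small $\beta$ they differ by at most $C\rho(A+\hat A)$ at the nominal directions of Stage 1.

These directions include the basis vectors, and $A\le\sum_iB(e_i)\le dA$, with the same inequalities for $\hat S$. For small $c_0$ the two areas are therefore comparable, and the difference above is $O(A\theta^2)$.

The second difference of $m\mapsto B(e_{i(j)}+me_j)$, with step $\theta$, equals

$$2\theta\int\big(1-|\xi-m|/\theta\big)_+\,d\mu_j(\xi).$$

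Thus the integrals of this tent function against $\mu_j$ and $\hat\mu_j$ differ by $O(A\theta)$. Summing nine consecutive tents bounds the left side of (5) by $\hat\mu_j([m-5\theta,m+5\theta])+O(A\theta)$, as required. ∎

## VII. Solids with Matching Rims

We first study the ideal situation in which the right side of (4) is zero. Write $s_v=\operatorname{sign}(\nu\cdot v)$ on $M$.

*Definition:* The solid $S'$ *matches* $S$ in direction $v$ if there are a measurable $s'_v:M'\to[-1,1]$, equal to $\operatorname{sign}(\nu'\cdot v)$ wherever $\nu'\cdot v\ne0$, and a locally integrable function $G_v$, such that

$$DG_v=s_v\,\nu\,\mathcal H_M-s'_v\,\nu'\,\mathcal H_{M'}. \tag{6}$$

For a finite family $\mathcal V$ of directions, put $s=(s_v)_{v\in\mathcal V}$ and $s'=(s'_v)_{v\in\mathcal V}$. For $\sigma\in\{\pm1\}^{\mathcal V}$, let $\chi_\sigma(s)$ equal $1$ if $s=\sigma$, $-1$ if $s=-\sigma$, and 0 otherwise.

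Equation (6) concerns one direction at a time. The next lemma shows that it persists when the surfaces are cut along all the rims at once. Only the true solid needs to be generic.

*Lemma 5:* Let $S,S'\in\mathcal S_\tau$. Suppose that $\mathcal V$ is generic for $M$ and that $S'$ matches $S$ in each direction of $\mathcal V$. Then $s'$ takes values in $\{\pm1\}^{\mathcal V}$. The functions $s$ and $s'$ are locally constant on $M\setminus M'$ and $M'\setminus M$, respectively. For each $\sigma$ there is a compactly supported integer-valued function $g_\sigma$ with

$$Dg_\sigma=\chi_\sigma(s)\,\nu\,\mathcal H_M-\chi_\sigma(s')\,\nu'\,\mathcal H_{M'}. \tag{7}$$

Moreover, summing over one $\sigma$ from each pair $\pm\sigma$,

$$\sum_\sigma g_\sigma\equiv 1_{S\triangle S'}\pmod 2. \tag{8}$$

*Proof:* By (a), $s_v=\pm1$ almost everywhere. Each $G_v$ is locally constant off $M\cup M'$. We examine a small neighbourhood of a point $x\in M\cup M'$.

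*Case 1: $x$ lies on only one surface.* The corresponding function $s_v$ or $s'_v$ is, up to a fixed sign, the jump of $G_v$. So it is constant near $x$.

*Case 2: the surfaces cross transversally at $x$.* Their intersection is a $C^1$ manifold $\Gamma$ of dimension $d-2$, which cuts each surface into two halves. The function $G_v$ is constant on each of the four surrounding regions. Thus $s_v$ and $s'_v$ are constant on each half. Going once around $\Gamma$ shows that one of them changes across $\Gamma$ only if the other does.

If both change, then $\nu\cdot v=\nu'\cdot v=0$ along $\Gamma$, so $v$ is tangent to $\Gamma$. For $d=2$ this is impossible. For $d\ge3$, differentiating $\nu\cdot v=0$ along $\Gamma$ gives $(D\nu\,v)\cdot v=0$ wherever $\nu$ is differentiable on $\Gamma$, contrary to (b). Hence $s$ and $s'$ are constant near $x$.

*Case 3: the surfaces are tangent at $x$.* Write them as graphs $t=f_1(y)$ and $t=f_2(y)$ over a ball in the tangent hyperplane. Let $\bar s(y)$ and $\bar s'(y)$ be the values of $s$ and $s'$, each multiplied by $-1$ if its surface has downward outer normal. The function $G_v$ is constant above both graphs and constant below both. Integrating its vertical derivative gives

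$$\bar s_v(y)-\bar s'_v(y)=\kappa_v, \tag{9}$$

where $\kappa_v$ does not depend on $y$.

The three cases show that $s'_v$ is locally constant modulo 2 on $M'$. Every component of $M'$ has a point with $\nu'\cdot v\neq0$. Therefore $s'_v=\pm1$ almost everywhere.

Suppose that some $\kappa_v$ in (9) is nonzero. Then $\kappa_v=\pm2$, so $\bar s_v$ is constant. Also, every point of tangency of the two graphs belongs to $R_v$, since near any other point of tangency we would have $\bar s_v=\bar s'_v$. Let $\tilde v$ be another direction of $\mathcal V$. The function $s_{\tilde v}$ is locally constant away from the tangencies, by Cases 1 and 2, and also away from $R_{\tilde v}$. So it is locally constant off $R_v\cap R_{\tilde v}$. By (c) this closed set is $\mathcal H^{d-2}$-null, and such a set cannot disconnect a ball of dimension $d-1$. Thus $s$ is constant near $x$, and by (9) so is $s'$.

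We have shown that near each point of $M\cup M'$ one of two alternatives holds.

(i) Both $s$ and $s'$ are constant. The right side of (7) is then the gradient of $-\chi_\sigma(s)1_S+\chi_\sigma(s')1_{S'}$, where the term of an absent surface is omitted.

(ii) The surfaces are graphs with $\bar s=\bar s'$, and this function is locally constant on $\{f_1\ne f_2\}$. The right side of (7) is then the gradient of

$$\chi_\sigma(\bar s(y))\,\big(1_{t>f_1(y)}-1_{t>f_2(y)}\big).$$

To verify this, sum over the components of $\{f_1\ne f_2\}$. Over each component, the region between the graphs is bounded by the graphs alone. On $\{f_1=f_2\}$ the gradients agree almost everywhere, so the two terms of (7) cancel.

Hence (7) has a compactly supported solution $g_\sigma$. The local formulas show that $g_\sigma$ is locally constant modulo 1, and that the difference of the two sides of (8) is locally constant modulo 2. Both vanish far away, which completes the proof. ∎

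When there are many directions, the sheets across which a single $g_\sigma$ jumps are nearly parallel. This limits the size of its support.

*Lemma 6:* Let $S\in\mathcal S_\tau$ have area $A$, and let integers $1\le N_{j,m}\le n$ satisfy (5). Let $\mathcal V$ contain one direction from the cube $J$ of each nominal direction of Stages 1 and 2. If $\mathcal V$ is generic for $M$, and $S'\in\mathcal S_\tau$ matches $S$ in all these directions, then

$$\Delta(S,S')\le C_2E,\qquad\operatorname{vol}(S\triangle S')\le C_2V.$$

*Proof:* *Step 1: the slopes.* Fix $\sigma$. The oriented normals $\chi_\sigma(s)\nu$ and $\chi_\sigma(s')\nu'$ occurring in (7) lie in

$$U=\{u:\ |u|=1,\ \sigma_v\,(u\cdot v)\ge0\text{ for all }v\in\mathcal V\}.$$

If $U$ is empty, then $g_\sigma=0$. Otherwise take $u\in U$ and an index $j$ maximizing $|u_j|$. Replacing $\sigma$ by $-\sigma$ if necessary, assume $u_j>0$. For $l\ne j$ put $\xi_l=-u_l/u_j\in[-1,1]$.

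Write $i=i(j)$, and let $m$ be a multiple of $\theta$ nearest to $\xi_i$. Put $\delta_i=\theta/N_{j,m}$, and $\delta_l=\theta$ for the other $l\ne j$. Each $\delta_l$ is at least $\theta^2$. There are nominal directions $e_l+m_l^\pm e_j$ with

$$\delta_l\le\pm(m_l^\pm-\xi_l)\le2\delta_l .$$

For small $c_0$, the corresponding members of $\mathcal V$ have scalar products with $u$ of strict signs $+$ and $-$. Every $\tilde u\in U$ therefore satisfies

$$\tilde u_l+m_l^+\tilde u_j\ge-\rho\sqrt d,\qquad \tilde u_l+m_l^-\tilde u_j\le\rho\sqrt d .$$

These inequalities give $|\tilde u_l|\le2|\tilde u_j|+\rho\sqrt d$, so $|\tilde u_j|\ge c$. Subtracting one from the other shows that $\tilde u_j$ is positive. It follows that

$$\tilde u_j\ge c,\qquad|{-\tilde u_l/\tilde u_j}-\xi_l|\le3\delta_l . \tag{10}$$

Use the volume-preserving coordinates $y=(x_l)_{l\ne j}$ and $t=x_j-\sum_l\xi_lx_l$. In them, the sheets in (7) have slope at most $3\delta_l$ in the $y_l$ direction.

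Let $a_\sigma=\int|\chi_\sigma(s)\,\nu_j|\,d\mathcal H_M$ be the projected area of the sheets belonging to $M$. The sheets belonging to $M'$ have the same projected area, since $\partial_tg_\sigma$ has total mass zero. Hence

$$\|\partial_tg_\sigma\|\le2a_\sigma,\qquad\|\partial_{y_l}g_\sigma\|\le6\delta_la_\sigma . \tag{11}$$

Clearly $\sum_\sigma a_\sigma\le A$. By (10) and (5),

$$\delta_ia_\sigma\le C_1A\theta^2. \tag{12}$$

*Step 2: the volume.* Since $g_\sigma$ is integer-valued, (2), (11) and (12) give

$$\operatorname{vol}\{g_\sigma\ne0\}\le C\big(\delta_i\theta^{d-2}a_\sigma^d\big)^{\frac1{d-1}}\le Ca_\sigma\,(A\theta^d)^{\frac1{d-1}} .$$

Summing and using (8) proves the volume bound.

*Step 3: if $g_\sigma\ge1$ or $g_\sigma\le-1$ throughout a ball of radius $\varepsilon$, then $\varepsilon\le CE$.* We treat the first case; the second is the same. Put $r=c\min(\tau,\varepsilon)$ with $c$ small, and average vertically:

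$$\bar g(y,t)=\frac1r\int_t^{t+r}g_\sigma(y,t')\,dt' .$$

By (1) and (10), a vertical segment of length $r$ meets the sheets in (7) at most once on $M$ and once on $M'$. Averaging (7) shows that $\bar g$ is Lipschitz, with $|\partial_{y_l}\bar g|\le6\theta/r$ for every $l$.

In the new coordinates, $\bar g\ge1$ on a cube of side $c\varepsilon$. Fix $y_i$ at its value at the centre of the cube. By the Lipschitz bound, $\bar g\ge1/2$ on a box of length $c\varepsilon$ in $t$ and of length $c\max(\varepsilon,r/\theta)$ in each of the other $d-2$ coordinates. Along each line in the $y_i$ direction through this box, $\bar g$ falls to zero. Therefore

$$c\,\varepsilon\,\max(\varepsilon,r/\theta)^{d-2}\le\|\partial_{y_i}\bar g\|\le\|\partial_{y_i}g_\sigma\|\le CA\theta^2 .$$

In particular,

$$\varepsilon^{d-1}\le CA/n^2\qquad\text{and}\qquad\varepsilon\min(\tau,\varepsilon)^{d-2}\le CA/n^d .$$

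If $\varepsilon\le\tau$, the second inequality bounds $\varepsilon$ by a constant times the first term of $E$. If $\varepsilon>\tau$, the two together bound it by a constant times the second term.

*Step 4: the Hausdorff distances.* Let $x\in M$ be at distance $\varepsilon>0$ from $M'$, and let $O$ be the open ball of radius $\varepsilon$ about $x$. On the component of $M\cap O$ containing $x$, the vector $s$ is constant. Apply Step 1 to this sign vector. By (10) the component has bounded slope. It can therefore be continued from $x$ as a graph over a disc of radius $c\varepsilon$, staying within distance $\varepsilon/2$ of $x$.

The function $g_\sigma$ has constant integer values just below and just above this graph, and the upper value is larger by 1. Since $O$ misses $M'$, equation (7) gives $\partial_tg_\sigma\ge0$ in $O$. So, within $O$, either $g_\sigma\ge1$ everywhere above the graph or $g_\sigma\le-1$ everywhere below it. Each of these regions contains a ball of radius $c\varepsilon$, and Step 3 gives $\varepsilon\le CE$. The same argument applies with the surfaces exchanged. Thus $\delta^H(M,M')\le CE$.

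Finally, let $x\in S$ be at distance $\varepsilon>2\delta^H(M,M')$ from $S'$. The open ball of radius $\varepsilon/2$ about $x$ misses both surfaces and lies in $S\setminus S'$. All the $g_\sigma$ are constant on it, and by (8) one of them is nonzero. Step 3 again gives $\varepsilon\le CE$. Points of $S'$ are treated in the same way. ∎

## VIII. An Upper Bound on the Error Certified by the Strategy

It remains to pass from exact matching to inequality (4), with one tolerance for all solids.

*Theorem 2:* For every $d\ge2$, $0<\tau\le1$ and $n\ge1$ there is $\beta>0$ with the following property. For each $S\in\mathcal S_\tau$, the strategy stops with probability 1, after at most $Cn$ probings in expectation. When it stops, every consistent solid, and $S$ in particular, is within $CE$ of the output in the metric $\Delta$ and within $CV$ of it in volume. Here $E$ and $V$ are given by (3), with $A$ the area of $\partial S$, and $C$ depends only on $d$.

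*Proof:* The guarantee at stopping follows from Stage 3 and the bound $\hat A\le CA$. We show that a pass ends in stopping with probability at least $1/2$. The bound on the expected number of probings then follows.

Only finitely many nominal directions can ever be used, say $K=K(d,n)$. Let $\Omega$ be the product of their cubes $J$, with normalized Lebesgue measure. For the analysis, imagine that the bundle procedure has been run independently at all of them in advance. By Lemma 3, the accepted directions form a point $\omega\in\Omega$ whose density is at most $2^K$.

Call $\omega$ *$\beta$-bad for $S$* if there are integers $1\le N_{j,m}\le n$ satisfying (5) and a solid $S'\in\mathcal S_\tau$ such that:

- inequality (4) holds, for all $w$ and $\varphi$, at every direction of $\omega$ used by Stages 1 and 2 with these integers; and
- $\Delta(S,S')\ge2C_2E$ or $\operatorname{vol}(S\triangle S')\ge2C_2V$.

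The bad set is a projection of a Borel set and so is Lebesgue measurable. We claim that its measure tends to zero with $\beta$, uniformly in $S$.

Suppose not. Then there are $\beta_k\to0$ and solids $S_k$ whose bad sets have measure at least some $\alpha>0$. We may assume that $S_k$ converges to some $S\in\mathcal S_\tau$. The points which are bad for infinitely many $k$ form a set of measure at least $\alpha$. By Lemma 1, one such point $\omega$ is generic for the limit surface $M$.

Pass to a subsequence along which $\omega$ is bad, the integers $N_{j,m}$ are fixed, and the witnesses $S'_k$ converge to some $S'\in\mathcal S_\tau$. Areas and both distances converge. Inequality (5) passes to the limit because its intervals are open.

Let $v$ be one of the directions used. The rim $R_v$ of $M$ has area zero. By $C^1$ convergence, the measures $Z_v$ of $S_k$ converge weakly to that of $S$, and the right side of (4) tends to zero. Along a further subsequence, the measures $Z'_v$ of $S'_k$ converge weakly to $s'_v\nu'\mathcal H_{M'}$. Here $|s'_v|\le1$, and $s'_v=\operatorname{sign}(\nu'\cdot v)$ wherever $\nu'\cdot v\ne0$.

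For the limiting difference $Z=Z_v-s'_v\nu'\mathcal H_{M'}$, inequality (4) becomes

$$\partial_w(Z\cdot v)=\partial_v(Z\cdot w)\qquad\text{for every }w.$$

With $i$ as in Section V, let $G$ be the distribution which vanishes for $x_i<-1$ and satisfies $\partial_vG=Z\cdot v$. Then $\partial_wG-Z\cdot w$ has zero derivative along $v$ and vanishes for $x_i<-1$, so it is zero. Since $v$ and the vectors $w$ form a basis, $DG=Z$. A distribution whose gradient is a measure is a locally integrable function, so $S'$ matches $S$ in direction $v$.

Lemma 6 now gives $\Delta(S,S')\le C_2E$ and $\operatorname{vol}(S\triangle S')\le C_2V$. This contradicts the choice of the witnesses and proves the claim.

Choose $\beta$ small enough for Lemma 4, and so small that every bad set has measure at most $2^{-K-1}$. With probability at least $1/2$, the point $\omega$ is not bad for the true solid. By Lemmas 3 and 4, every consistent solid is then within $2C_2E$ and $2C_2V$ of it. Since $A\le C\hat A$, the test of Stage 3 succeeds for a suitable $C_3$. ∎

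*Corollary:* A planar set of perimeter $L$ that lies in a known disc and is $\tau$-regular for a known $\tau>0$ can be certified to Hausdorff precision $O(L/n^2)$ and area precision $O(L^2/n^2)$ with $O(n)$ probings in expectation. The constants are absolute.

## IX. Discussion

Theorems 1 and 2 extend blind approximation to regular solids of arbitrary shape and topology. In the plane, and for volume in every dimension, nonconvex solids are no harder than the convex examples of Section IV, up to the factor $\Lambda$. For the Hausdorff metric in dimension three and higher, thin solids are harder by a power of $n$. The stacks show why: their outlines reveal the edges of many parallel sheets, but not which edges belong to the same sheet.

The results concern the number of exact measurements. The tolerance $\beta$ comes from a compactness argument, and we give no bound on the computation in Stages 1 and 3. An explicit tolerance, an efficient reconstruction method and a treatment of noise would all be needed in practice. We also do not know whether randomization, or prior knowledge of $\tau$, can be dispensed with.

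For $d\ge3$ a logarithmic gap remains. It enters only through Lemma 2, and removing it there is a version of the tube occupancy problem discussed in [8].

Finally, line probing has a second extension to higher dimensions, in which the sensor reports the tangent hyperplanes with a given normal. We leave open the precision which that weaker sensor can certify for nonconvex solids.
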